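# Excludability Against Automata: A Sharp Linear Bound

Claude

*Autonomous unpublished manuscript*

We consider finite two-player repeated games with vector payoffs. Suppose that a closed set contains no convex approachable set. We construct one strategy of Player 2 under which, against every probabilistic automaton with $m$ states, the average payoff visits a fixed neighborhood of the set in only $O(m)$ dyadic time intervals, in expectation. Hence the characterization of excludability that Lehrer and Solan proved for bounded recall holds for all finite automata. The linear order is optimal whenever the set is not excludable in Blackwell's sense. We also show that the exclusion horizon can be made to depend on the size of the opponent's memory alone if and only if the set is excludable in Blackwell's sense.

*Key words:* repeated games; vector payoffs; approachability; excludability; probabilistic automata; bounded recall; resolvent

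*MSC subject classification:* Primary: 91A20, 91A05; secondary: 60J10

**1. Introduction.** Blackwell [3] asked what a player can guarantee in a repeated game whose stage payoffs are vectors. He called a set *approachable* if Player 1 can drive the average payoff to it, and *excludable* if Player 2 can eventually hold the average payoff at a positive distance from it. He characterized the convex approachable sets. The general closed case is due to Hou [6] and Spinat [12].

Lehrer and Solan [8, 9] examined these notions when the memory of Player 1 is limited. They showed in [9] that finite automata, as well as bounded-recall strategies, can approach every neighborhood of a closed set $F$ exactly when $F$ contains a convex approachable set. The main theorem of [8] says that if $F$ contains no such set, then a single strategy of Player 2 excludes $F$ against all bounded-recall strategies.

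Two questions were left open in [8]. The first is whether the theorem holds against automata, whose states, unlike a window of recent actions, are hidden from Player 2. It was proved there under an additional geometric assumption, namely that $F$ does not contain the convex hull of its so-called sharp points. The second is whether the stage from which exclusion holds can be bounded in terms of the size of the memory alone.

We answer both questions through a quantitative theorem. Divide time into the periods $[2^k,2^{k+1})$, and count those in which the average payoff comes within distance $r$ of $F$. Our main result is that, for every $r$ below an explicit and optimal radius $\rho(F)$, one strategy keeps the expected count at most $Km$ against every automaton with $m$ states. The radius is positive exactly when $F$ contains no convex approachable set, so the first question has a positive answer. The strategy does not depend on $m$. The constant $K$ does not depend on the automaton's transition probabilities, however small they are. Player 2 needs to observe only whether the average payoff is within $r$ of $F$.

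We then prove a matching lower bound for every $r$ larger than the distance that Player 2 can secure against an unrestricted opponent. The periods in which Player 1 succeeds can be placed arbitrarily late without enlarging his memory. The second question therefore has a negative answer for every closed set that is not already excludable.

Restarting after each failure, and mixing blocks of stationary play, are ideas taken from [8]. Between blocks we insert a random word that is lengthened after each failure. This is related to the homing sequences of Rivest and Schapire [11] and to the randomized approximate resets of Even-Dar et al. [4]. The new ingredient is a lengthening rule under which the word acts on every automaton as the resolvent of a Markov chain, so that failures can be charged to the trace of this resolvent. That trace is known in another role, as the mean number of roots of a random spanning forest (Avena and Gaudillière [2]). The lower bound uses two familiar devices: rare random transitions (cf. Hellman and Cover [5]), and storing information in one's own actions (cf. Lehrer [7], Lehrer and Solan [9]).

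**2. The model and the main results.** We first describe the game, the two classes of restricted strategies, and the notions of excludability. The results follow in §2.4.

**2.1. Repeated games with vector payoffs.** Players 1 and 2 have finite action sets $I$ and $J$. The payoffs $u_{i,j}$ lie in the Euclidean unit ball of $\mathbb R^d$, and $U$ is their convex hull. For $p\in\Delta(I)$ and $q\in\Delta(J)$ write
$$u_{p,q}=\sum_{i,j}p_iq_ju_{i,j},\qquad H(q)=\{u_{p,q}:p\in\Delta(I)\}.$$
At stage $n$ the players simultaneously choose $i_n$ and $j_n$, and the average payoff is $\bar x_n=\frac1n\sum_{k\le n}u_{i_k,j_k}$. Strategies may be randomized and may depend on all past actions. A pair of strategies $(\sigma,\tau)$ induces a probability $\mathbf P_{\sigma,\tau}$ on plays.

Throughout, $F\subseteq\mathbb R^d$ is nonempty and closed. We write $d(x,F)$ for the distance from $x$ to $F$, and $B(F,\delta)=\{x:d(x,F)\le\delta\}$. A strategy $\sigma$ *approaches* a set $C$ if for all $\varepsilon,\eta>0$ there is $N$ such that $\mathbf P_{\sigma,\tau}(\sup_{n\ge N}d(\bar x_n,C)\ge\varepsilon)<\eta$ for every $\tau$. The set is *approachable* if such a strategy exists. We use the following theorem of Blackwell [3].

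**(B)** A closed convex set is approachable if and only if it meets $H(q)$ for every $q\in\Delta(J)$.

**2.2. Strategies with bounded computational capacity.** An *automaton* of Player 1 consists of a finite state set $S$, an initial distribution on $S$, an action rule $S\to\Delta(I)$, and a transition rule $S\times I\times J\to\Delta(S)$. Player 2 does not see the state. Let $\mathcal S_A(m)$ be the set of strategies implemented by automata with at most $m$ states.

A strategy with *recall $t$* chooses its mixed action as a fixed function of the last $t$ action pairs. A fictitious initial memory in $(I\times J)^t$ is used to start the play. These strategies form the set $\mathcal S_{BR}(t)$, and $\mathcal S_{BR}(t)\subseteq\mathcal S_A(|I\times J|^t)$. We use the following theorem of Lehrer and Solan [9], but only to show that our radius is optimal.

**(LS)** If $C$ is closed, convex and approachable, and $\delta>0$, then some bounded-recall strategy approaches $B(C,\delta)$.

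**2.3. Excludability against bounded-capacity strategies.** The notions below differ in the quantifiers that precede the inequality
$$\mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}d(\bar x_n,F)<\varepsilon\Big)<\eta.\tag{1}$$

DEFINITION 2.1 ([3], [8]). Let $\varepsilon>0$. The set $F$ is

- *$\varepsilon$-excludable* if there is $\tau$ such that for every $\eta>0$ there is $N$ for which (1) holds for all $\sigma$;
- *$\varepsilon$-excludable against automata* if there is $\tau$ such that for every $\eta>0$ and every $\sigma\in\bigcup_m\mathcal S_A(m)$ there is $N$ for which (1) holds;
- *uniformly $\varepsilon$-excludable against automata* if there is $\tau$ such that for every $\eta>0$ and every $m$ there is $N$ for which (1) holds for all $\sigma\in\mathcal S_A(m)$.

Replacing $\mathcal S_A$ by $\mathcal S_{BR}$ gives the corresponding notions against bounded recall. When $\varepsilon$ is omitted, we mean "for some $\varepsilon>0$."

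DEFINITION 2.2. A *period* is a set of stages $\{2^k,\dots,2^{k+1}-1\}$ with $k\ge0$. For $r\ge0$, stage $n$ is *$r$-close* if $d(\bar x_n,F)\le r$. Let $Z_r^N$ be the number of periods that contain an $r$-close stage $n\ge N$, and let $Z_r=Z_r^1$.

Two radii govern this count:
$$\rho_0(F)=\sup\{\varepsilon>0:F\text{ is }\varepsilon\text{-excludable}\},\qquad \rho(F)=\inf_C\ \sup_{y\in C}d(y,F).$$
Here $\sup\emptyset=0$, and $C$ ranges over the convex approachable sets.

By (B), we may replace $C$ by the intersection of its closure with $U$. The compact convex subsets of $U$ that meet every $H(q)$ form a compact family in the Hausdorff metric, so the infimum is attained. Thus $\rho(F)>0$ if and only if $F$ contains no convex approachable set. Moreover, by (LS), for every $r>\rho(F)$ there is a bounded-recall strategy $\sigma$ with
$$\mathbf P_{\sigma,\tau}\Big(\limsup_{n\to\infty} d(\bar x_n,F)<r\Big)=1\qquad\text{for all }\tau.\tag{2}$$

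**2.4. Results and an example.**

**2.4.1. Excludability against automata.** The main theorem is proved in §3.1.

THEOREM 2.1. *Let $0\le r<\rho(F)$. There are a strategy $\tau^*$ of Player 2 and a constant $K$ such that for every $m\ge1$, every $\sigma\in\mathcal S_A(m)$ and every $z\ge0$,*
$$\mathbf E_{\sigma,\tau^*}[Z_r]\le Km,\qquad \mathbf P_{\sigma,\tau^*}\big(Z_r>K(m+z)\big)\le\exp(-z).$$
*The constant depends only on $|J|$ and $\rho(F)-r$. Apart from its own random choices, $\tau^*$ uses only the list of past $r$-close stages.*

COROLLARY 2.1. *For a nonempty closed set $F$, the following are equivalent:*

- *$F$ is excludable against automata.*
- *$F$ is excludable against bounded recall.*
- *$F$ contains no convex approachable set.*

*For both classes of strategies, the supremum of the admissible $\varepsilon$ is $\rho(F)$.*

To see this, let $0<\varepsilon<\rho(F)$ and apply Theorem 2.1 with $r=\varepsilon$. Against any automaton there are almost surely finitely many $\varepsilon$-close stages, which gives (1) for large $N$. For $\varepsilon>\rho(F)$, (2) rules out exclusion even against bounded recall. The equivalence of the last two statements is the result of [8].

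REMARK 2.1. Theorem 2.1 also applies to growing memory. Suppose that an automaton has countably many states, of which at most $m(n)$ can be occupied during the first $n$ stages. Until stage $n$ it acts as a member of $\mathcal S_A(m(n))$. If $m(n)=o(\log n)$, the expected proportion of the first $k$ periods that contain an $r$-close stage therefore tends to zero under $\tau^*$.

**2.4.2. Optimality and uniform horizons.** The next two theorems are proved in §3.3.

THEOREM 2.2. *Let $r>\rho_0(F)$ and $\eta>0$. There are $c>0$ and $m_*$ such that, for all $m,t\ge m_*$ and every $N$, some $\sigma\in\mathcal S_A(m)$ and $\sigma'\in\mathcal S_{BR}(t)$ satisfy*
$$\mathbf P_{\sigma,\tau}(Z_r^N\ge cm)\ge1-\eta,\qquad \mathbf P_{\sigma',\tau}(Z_r^N\ge 2^{ct})\ge1-\eta\qquad\text{for all }\tau.$$

COROLLARY 2.2. *For a nonempty closed set, uniform excludability against automata, uniform excludability against bounded recall, and excludability are equivalent.*

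Excludability clearly implies the other two properties. If $F$ is not excludable, then $\rho_0(F)=0$. Given $\varepsilon>0$, Theorem 2.2 with $r=\varepsilon/2$ and $\eta=1/2$ shows that no $N$ works for memory size $m_*$. Lehrer and Solan [8] noted the equivalence under the stronger requirement that one $N$ serve all memory sizes.

To summarize the bounds, put
$$v_A(r,m)=\inf_\tau\sup_{\sigma\in\mathcal S_A(m)}\mathbf E_{\sigma,\tau}[Z_r],$$
and define $v_{BR}(r,t)$ in the same way from $\mathcal S_{BR}(t)$.

THEOREM 2.3. *Fix the game, the set $F$, and $r\ge0$.*

(a) *If $r<\rho_0(F)$, then $v_A(r,m)$ and $v_{BR}(r,t)$ are bounded.*

(b) *If $\rho_0(F)<r<\rho(F)$, then $v_A(r,m)=\Theta(m)$ and $v_{BR}(r,t)=2^{\Theta(t)}$ as $m,t\to\infty$.*

(c) *If $r>\rho(F)$, then both quantities are infinite for all large $m$ and $t$.*

We do not determine the order of growth at the two boundary values of $r$.

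EXAMPLE 2.1. Let $I=J=\{-1,1\}$, $u_{i,j}=(i,j)/\sqrt2$, and $F=\{(x,y):x=|y|\}$. Put $Y_n=j_1+\dots+j_n$. If Player 1 plays $i_{n+1}=|Y_n|-|Y_{n-1}|$, then $i_1+\dots+i_n$ stays within $2$ of $|Y_n|$. So $F$ is approachable and $\rho_0(F)=0$.

The distance from $(x,y)/\sqrt2$ to $F$ is at least $\big|x-|y|\big|/2$, with equality when $x\ge0$. By (B), a closed convex approachable set contains points $(a,1)/\sqrt2$ and $(b,-1)/\sqrt2$, and hence their midpoint. One of $1-a$, $1-b$, $(a+b)/2$ is at least $1/2$, so $\rho(F)\ge1/4$. The approachable segment $\{(1/2,y)/\sqrt2:|y|\le1\}$ gives equality. Thus case (b) holds for every $r\in(0,1/4)$.

**3. Proofs.** We use two standard maximal inequalities. If $(M_k)$ is a martingale in a Euclidean space and $\mathbf E\|M_k\|^2\le vk$ for all $k$, then
$$\mathbf P(\|M_k\|>\delta k\text{ for some }k\ge k_0)\le\frac{4v}{\delta^2k_0}.\tag{3}$$
This follows by summing Doob's inequality over the ranges $[2^jk_0,2^{j+1}k_0]$. If $\xi_1,\xi_2,\dots$ are i.i.d., nonnegative and integrable, their averages form a reverse martingale, and so
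$$\mathbf P(\xi_1+\dots+\xi_k>\delta k\text{ for some }k\ge1)\le\mathbf E[\xi_1]/\delta.\tag{4}$$

**3.1. Excludability against automata.** This subsection proves Theorem 2.1. Player 2 plays in epochs. In each epoch she guesses a mixture of stationary strategies, and alternates between long stationary runs and much shorter random words, called resets. If the average payoff comes close to $F$, she incorporates the failed behavior into the reset and guesses again.

Lemma 3.1 shows that this operation cannot increase any diagonal entry of the reset's transition matrix. Lemma 3.2 shows that if an entry would decrease only slightly, the runs obey a law of large numbers. It follows that, with probability bounded below, an epoch either lasts forever or lowers the trace by a fixed amount. The trace is initially at most $m$.

Call a matrix on a finite set $S$ a *resolvent* if it equals $(\mathrm{Id}-\Lambda)^{-1}$ for a *generator* $\Lambda$, that is, a matrix with nonnegative off-diagonal entries and zero row sums. For a resolvent $\Pi$, a stochastic matrix $G$, and $\theta\in(0,1/2]$, define
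$$\Pi^{G,\theta}=\theta\sum_{g\ge0}(1-\theta)^g(\Pi G)^g\Pi.\tag{5}$$

LEMMA 3.1. *Let $\Pi$ be a resolvent and $a\in S$.*

(i) *$\Pi$ is stochastic and $\Pi(a,a)>0$. The numbers $h_a(s)=\Pi(s,a)/\Pi(a,a)$ lie in $[0,1]$, and $\Pi(s,s')\ge h_a(s)\Pi(a,s')$ for all $s,s'$.*

(ii) *$\Pi^{G,\theta}$ is a resolvent, and $\Pi^{G,\theta}(a,a)\le\Pi(a,a)$.*

PROOF. Part (i) is classical. The row $\Pi(s,\cdot)$ is the law of the continuous-time chain with generator $\Lambda$, started at $s$ and stopped at an independent exponential time of mean one. In particular $\Pi(a,a)>0$. Let $h$ be the probability that this chain visits $a$ before it is stopped. The strong Markov property and the lack of memory of the exponential law give $\Pi(s,s')\ge h\,\Pi(a,s')$, with equality for $s'=a$. Hence $h=h_a(s)$.

For (ii), summing the series gives
$$\Pi^{G,\theta}=\theta\big(\Pi^{-1}-(1-\theta)G\big)^{-1}=(\mathrm{Id}-\Lambda')^{-1},\qquad \Lambda'=\frac{\Lambda+(1-\theta)(G-\mathrm{Id})}{\theta},$$
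and $\Lambda'$ is a generator. By (5), each row of $\Pi^{G,\theta}$ is a mixture of rows of $\Pi$. By (i), $\Pi(s,a)\le\Pi(a,a)$ for all $s$. The inequality follows. $\square$

Now consider a process $(s_b,s_b',X_b)_{b\ge1}$ of the following kind. It starts at $s_1=a$. Given the past, $s_b'$ is drawn from $\Pi(s_b,\cdot)$. Then the pair $(X_b,s_{b+1})$ is drawn from a law that depends only on $s_b'$. Under this law, $X_b$ lies in the unit ball and has mean $f(s_b')$, and $s_{b+1}$ has distribution $G(s_b',\cdot)$. Put $y=\sum_s\Pi(a,s)f(s)$.

LEMMA 3.2. *Let $0<\beta\le1/2$, $\delta>0$ and $k_0\in\mathbb N$. If $\Pi^{G,\theta}(a,a)\ge(1-\beta)\Pi(a,a)$, then with probability at least $1-8\beta/\delta-16/(\delta^2k_0)$,*
$$\Big\|\sum_{b\le k}(X_b-y)\Big\|\le3\delta k\qquad\text{for all integers }k\in[k_0,1/\theta].\tag{6}$$

PROOF. We use the splitting technique of Athreya and Ney [1] and Nummelin [10]. By Lemma 3.1(i), there are probability vectors $\mu_s$ such that
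$$\Pi(s,\cdot)=h_a(s)\Pi(a,\cdot)+(1-h_a(s))\mu_s.$$
Generate $s_b'$ by first drawing $\chi_b\in\{0,1\}$, equal to $1$ with probability $h_a(s_b)$. Use $\Pi(a,\cdot)$ if $\chi_b=1$ and $\mu_{s_b}$ otherwise. Call $b$ *marked* if $\chi_b=1$.

The index $1$ is marked, and at each marked index the process starts afresh from $s_b'\sim\Pi(a,\cdot)$, independently of the past. The marked indices are therefore the finite terms of $1,\,1+\xi_1,\,1+\xi_1+\xi_2,\dots$, where the $\xi_l$ are i.i.d. in $\mathbb N\cup\{\infty\}$. (After an infinite gap, complete the sequence with independent copies.) Also,
$$\mathbf P(\chi_b=1)=\mathbf E[h_a(s_b)]=\frac{((\Pi G)^{b-1}\Pi)(a,a)}{\Pi(a,a)}.$$
With $z=1-\theta$ and $z^\infty=0$, we obtain
$$\frac{\Pi^{G,\theta}(a,a)}{\Pi(a,a)}=\theta\sum_{b\ge1}z^{b-1}\mathbf P(\chi_b=1)=\frac{\theta}{1-\mathbf E[z^{\xi_1}]}=\Big(\mathbf E\sum_{0\le g<\xi_1}z^g\Big)^{-1}.$$
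The hypothesis thus gives $\mathbf E\sum_{1\le g<\xi_1}z^g\le\beta/(1-\beta)\le2\beta$. Let $k_1=\lfloor1/\theta\rfloor$. For $g\le k_1$ we have $z^g\ge(1-\theta)^{1/\theta}\ge1/4$, whence
$$\mathbf E[\min(\xi_1-1,k_1)]\le8\beta.$$
For $k\le k_1$, the number of unmarked indices in $[1,k]$ is at most $\sum_{l\le k}\min(\xi_l-1,k_1)$. By (4), outside an event of probability at most $8\beta/\delta$, this number is at most $\delta k$ for all $k\le k_1$. The unmarked indices then contribute at most $2\delta k$ to the norm in (6).

The vectors $\chi_b(X_b-y)$ are martingale differences of norm at most $2$. By (3), outside an event of probability at most $16/(\delta^2k_0)$, the marked indices contribute at most $\delta k$ for all $k\ge k_0$. $\square$

PROOF OF THEOREM 2.1. Write $\rho=\rho(F)$ and $\delta=\min\{(\rho-r)/10,\,1/4\}$. Choose finite sets $Q\subseteq\Delta(J)$ and $W\subseteq\Delta(Q)$, each $\delta$-dense in its simplex for the $\ell_1$-norm. Set
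$$\beta=\frac\delta{64},\qquad\gamma=\frac\beta{2|W|},\qquad k_0=\Big\lceil\frac{128}{\delta^2}\Big\rceil,\qquad\kappa=\Big\lceil\frac{16|W|}\delta\Big\rceil,\qquad\pi=\frac1{4|W|^2}.$$

*Step 1. The strategy.* Epoch $e$ begins after stage $T_e$. At that point Player 2 holds a distribution $\nu_e$ on finite words over $J$, whose mean length is at most $2T_e$. She plays arbitrarily at stage $1$ and sets $T_1=1$, with $\nu_1$ concentrated on the empty word.

In epoch $e$ she puts $L_e=\kappa T_e$ and draws $w_e$ uniformly from $W$. A *reset* is a word drawn from $\nu_e$. A *run* is a word obtained by drawing $q\in Q$ according to $w_e$, and then drawing $L_e$ independent actions according to $q$. She plays the concatenation
$$R_0\,R_1V_1\,R_2V_2\,R_3V_3\cdots,\tag{7}$$
where the resets $R_b$ and the runs $V_b$ are drawn independently, given $w_e$.

The epoch ends at the first $r$-close stage $n\ge2k_0L_e$, even in the middle of a word. Call this stage $T_{e+1}$, with $T_{e+1}=\infty$ if there is none. If the epoch ends, let $\theta_e=L_e/T_{e+1}\le1/2$, and let $\nu_{e+1}$ be the law of
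$$R_1'V_1'\cdots R_g'V_g'\,R_{g+1}'.\tag{8}$$
Here the resets and runs are fresh independent copies of those of epoch $e$, and $g$ is independent of them, with $\mathbf P(g=k)=\theta_e(1-\theta_e)^k$ for $k\ge0$. The mean length of (8) is at most $(2T_e+L_e)/\theta_e\le2T_{e+1}$, as required. This defines $\tau^*$.

*Step 2. A decreasing trace.* Fix an automaton with state set $S$, where $|S|\le m$. Each $j\in J$ induces a stochastic matrix on $S$, obtained by averaging the transition rule over the action of Player 1. A word induces the product of the matrices of its letters, and a random word induces the expectation of that product.

Let $\Pi_e$ and $G_e$ be the matrices of a reset and of a run in epoch $e$. Then $\Pi_1=\mathrm{Id}$, and (8) gives $\Pi_{e+1}=\Pi_e^{G_e,\theta_e}$. By Lemma 3.1, every $\Pi_e$ is a resolvent, and along every play
$$m\ge\operatorname{tr}\Pi_1\ge\operatorname{tr}\Pi_2\ge\dots\ge0.\tag{9}$$
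Call epoch $e$ *successful* if it never ends, or if $\operatorname{tr}\Pi_e-\operatorname{tr}\Pi_{e+1}>\gamma$.

In Steps 3 and 4 we condition on everything that precedes epoch $e$, including the state $s_0$ in which the automaton begins it. We show that the epoch is successful with conditional probability at least $\pi$. We drop the index $e$ from $T_e,L_e,\Pi_e,G_e,w_e$. In the calculation we let (7) continue forever, which does not affect $T_{e+1}$.

*Step 3. A good guess.* Let $f_q(s)$ be the expected average payoff over $L$ stages when the automaton starts at $s$ and Player 2 plays $q$ independently at each stage. Since $H(q)$ is convex, it contains $f_q(s)$, and therefore also
$$y(a,q)=\sum_s\Pi(a,s)f_q(s).$$
For $a\in S$ let $C_a=\operatorname{conv}\{y(a,q):q\in Q\}$. As $\|u_{p,q}-u_{p,q'}\|\le\|q-q'\|_1$, the compact convex set $B(C_a,\delta)$ meets every $H(q')$. By (B) it is approachable, so it contains a point at distance at least $\rho$ from $F$. By the density of $W$, there is $w^a\in W$ such that
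$$y_a=\sum_{q\in Q}w^a(q)\,y(a,q)\quad\text{satisfies}\quad d(y_a,F)\ge\rho-2\delta.\tag{10}$$

From now on $a$ denotes the state after $R_0$. It has law $\Pi(s_0,\cdot)$ and is independent of $w$. Choose $w^*\in W$ such that $\mathbf P(w^a=w^*)\ge1/|W|$. Player 2 draws $w=w^*$ with probability $1/|W|$. In Step 4 we condition on this event, which fixes $G$.

*Step 4. A failure must lower the trace.* Call an integer $n\ge2k_0L$ *cheap* if
$$\operatorname{tr}\Pi-\operatorname{tr}\Pi^{G,L/n}\le\gamma.$$
Under our conditioning, the set of cheap integers is not random. We claim that
$$\mathbf P(T_{e+1}>n^*)\ge\frac1{4|W|}\qquad\text{for every cheap }n^*.\tag{11}$$

Fix a cheap $n^*$ and put $\theta=L/n^*$. Let $S'$ be the set of states $s$ with $\Pi^{G,\theta}(s,s)<(1-\beta)\Pi(s,s)$. By Lemma 3.1, $\Pi(s_0,s)\le\Pi(s,s)$ and no diagonal entry increases. Hence
$$\mathbf P(a\in S')\le\sum_{s\in S'}\Pi(s,s)\le\frac{\operatorname{tr}\Pi-\operatorname{tr}\Pi^{G,\theta}}\beta\le\frac1{2|W|}.$$
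So with probability at least $1/(2|W|)$ we have both $w^a=w^*$ and $a\notin S'$.

Given such an $a$, apply Lemma 3.2. Take $s_b$ and $s_b'$ to be the states before and after $R_b$, and $X_b$ to be the average payoff during $V_b$. The vector $y$ of the lemma is $y_a$, and (6) holds with conditional probability at least $3/4$.

The lengths $|R_b|$ are i.i.d. with mean at most $2T$. By (4), the event
$$|R_0|+\dots+|R_{k-1}|\le\delta Lk\qquad\text{for all }k\ge1\tag{12}$$
fails with probability at most $2/(\kappa\delta)\le1/(8|W|)$. Thus (6), with $y=y_a$, and (12) hold together with probability at least
$$\frac34\cdot\frac1{2|W|}-\frac1{8|W|}=\frac1{4|W|}.$$

Suppose that they do, and let $2k_0L\le n\le n^*$. Let $k$ be the number of runs of this epoch completed by stage $n$. Then $kL\le n$, so $k\le1/\theta$. Every other stage up to $n$ precedes the epoch, or belongs to one of $R_0,\dots,R_{k+1}$, or belongs to $V_{k+1}$. Therefore
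$$n-kL\le T+\delta L(k+2)+L\le\delta n+2L\le2\delta n.$$
In particular $k\ge n/(2L)\ge k_0$. By (6), $\|\bar x_n-y_a\|\le3\delta+4\delta$. By (10), $d(\bar x_n,F)\ge\rho-9\delta>r$. So no stage in $[2k_0L,n^*]$ is $r$-close, which proves (11).

The events in (11) decrease as $n^*$ increases. With probability at least $1/(4|W|)$, therefore, $T_{e+1}$ exceeds every cheap integer. (This is trivial if there are none.) In that case the epoch is successful. Multiplying by $\mathbf P(w=w^*)$ gives the lower bound $\pi$.

*Step 5. Conclusion.* Let $\mathcal N$ be the number of epochs that begin. Let $\Sigma_k$ be the number of successful epochs among the first $k$, where an epoch that never begins counts as successful. Steps 3 and 4 give
$$\mathbf E[\exp(-\Sigma_k)]\le(1-\pi/2)^k\le\exp(-\pi k/2).$$
If $\mathcal N>k$, the first $k$ epochs all end, and (9) forces $\Sigma_k\le m/\gamma$. By Markov's inequality,
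$$\mathbf P(\mathcal N>k)\le\exp(m/\gamma-\pi k/2).\tag{13}$$

Every stage $n$ lies in some interval $[T_e,T_{e+1})$. If $n$ is $r$-close, the stopping rule implies that $n<2k_0\kappa T_e$. Hence
$$Z_r\le\big(2+\log_2(2k_0\kappa)\big)\,\mathcal N.$$
Taking $k=\lceil2(m/\gamma+z)/\pi\rceil$ in (13) gives the tail bound. Integrating over $z$ and doubling $K$ gives the bound on the mean. All constants were chosen from $|J|$ and $\delta$ alone. $\square$

**3.2. An unrestricted opponent.** For the lower bound we need a finite-horizon strategy that brings the average payoff near $F$. The next lemma supplies one. Its proof adapts the peeling arguments of Hou [6], Spinat [12] and Telgarsky [13], together with Blackwell's projection strategy.

LEMMA 3.3. *Let $0\le r_1<r_2$. At least one of the following holds.*

(i) *For every $\eta>0$ and $k_0\in\mathbb N$ there are $k_1\ge k_0$ and a behavior strategy $\sigma^0$ such that, for all $\tau$,*
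$$\mathbf P_{\sigma^0,\tau}\big(d(\bar x_k,F)<r_2\text{ for some }k\in[k_0,k_1]\big)\ge1-\eta.$$

(ii) *There are $\tau$ and $C,c>0$ such that $\mathbf P_{\sigma,\tau}(d(\bar x_n,F)\le r_1)\le C\exp(-cn)$ for all $\sigma$ and $n$.*

Note that (i) implies $\rho_0(F)\le r_2$, while (ii) implies $\rho_0(F)\ge r_1$.

PROOF. Let $\gamma=(r_2-r_1)/2$. Choose $g\in\mathbb N$ so that $h=1/(g+1)$ satisfies $2h<\gamma^2$. Define
$$O_0=\{x\in U:d(x,F)<r_1+\gamma\},$$
$$O_{l+1}=O_l\cup\{x\in U:\ \exists p\ \forall q,\ (1-h)x+hu_{p,q}\in O_l\}.$$
These sets are relatively open in $U$, because $\Delta(J)$ is compact.

*Case 1. The sets $O_l$ cover $U$.* Then $O_{l^*}=U$ for some $l^*$. Let $n_0\ge k_0$ be a large multiple of $g^{l^*}$, and let $n_l=n_0(1+1/g)^l$ for $l\le l^*$. Player 1 plays arbitrarily up to stage $n_0$ and sets $z_0=\bar x_{n_0}$.

Suppose that $z_l\in O_{b+1}\setminus O_b$. In stages $n_l+1,\dots,n_{l+1}$ he plays a mixed action $p$ that witnesses this membership. He then sets $z_{l+1}=(1-h)z_l+hu_{p,q}$, where $q$ is the empirical distribution of Player 2's actions in those stages. Thus $z_{l+1}\in O_b$. It follows that $z_l\in O_0$ for some $l\le l^*$, after which he plays arbitrarily.

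Let $p_n$ be his mixed action at stage $n$. Since $n_l/n_{l+1}=1-h$,
$$n_l(\bar x_{n_l}-z_l)=\sum_{n_0<n\le n_l}(u_{i_n,j_n}-u_{p_n,j_n}).$$
The summands are martingale differences of norm at most $2$. By Doob's inequality, all partial sums up to stage $n_{l^*}$ have norm at most $\gamma n_0$, except with probability at most $4n_{l^*}/(\gamma n_0)^2$. This is at most $\eta$ for large $n_0$, so (i) holds with $k_1=n_{l^*}$.

*Case 2. The compact set $Y=U\setminus\bigcup_lO_l$ is nonempty.* For every $y\in Y$ and every $p$, there is $q$ with $(1-h)y+hu_{p,q}\in Y$. Otherwise, by compactness, all these points would lie in a single $O_l$, and $y$ would belong to $O_{l+1}$.

Let $x\in U$, and let $y$ be a point of $Y$ nearest to $x$. For $p$ and $q$ as above, $\|x-y-h(u_{p,q}-y)\|\ge\|x-y\|$. Squaring gives
$$\langle x-y,u_{p,q}-y\rangle\le2h.$$
By the minimax theorem, a single $q=q(x)$ satisfies this inequality for all $p$. Let Player 2 play $q(\bar x_n)$ at stage $n+1$.

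Denote the corresponding nearest point by $y_n$. Put $D_n=n\,d(\bar x_n,Y)$ and $\zeta_n=\langle\bar x_n-y_n,u_{i_{n+1},j_{n+1}}-y_n\rangle$. Then
$$D_{n+1}^2\le\|n(\bar x_n-y_n)+u_{i_{n+1},j_{n+1}}-y_n\|^2\le D_n^2+2n\zeta_n+4.$$
Here $|\zeta_n|\le4$, and the mean of $\zeta_n$ given the first $n$ stages is at most $2h$. Hence $D_n^2\le4n+2hn^2+M_n$, where $M_n$ is a sum of fewer than $n$ martingale differences, each bounded by $16n$.

If $d(\bar x_n,F)\le r_1$, then $D_n\ge\gamma n$, and so $M_n\ge(\gamma^2-2h)n^2-4n$. Azuma's inequality gives (ii). $\square$

**3.3. The lower bounds.** Player 1 will apply the strategy $\sigma^0$ of Lemma 3.3 to a sparse random sample of the play. The sampling rate fixes the time scale but does not affect the number of states. He can therefore use a fixed number of states for each of many time scales.

PROOF OF THEOREM 2.2. Choose $\rho_0(F)<r_1<r_2<r$. Alternative (ii) of Lemma 3.3 is impossible, so (i) holds. Put
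$$\alpha=\min\{(r-r_2)/8,\,1/2\},\qquad \eta'=\eta/6,\qquad k_0=\lceil8/(\alpha^2\eta')\rceil.$$
Take $k_1$ and $\sigma^0$ from (i), applied with $\eta'$ and $k_0$. Let $m_0$ be the number of words over $I\times J$ of length less than $k_1$. Choose $\Gamma\ge8k_1$ with $2k_1/(\alpha(\Gamma-1))\le\eta'$, and put $T_l=2N\Gamma^{l-1}$. Of these quantities, only the $T_l$ depend on $N$.

*Step 1. A sampling strategy.* Divide the stages into rounds of equal length $D$. A fixed set of at least $(1-\alpha)D$ positions in each round is *free*. The remaining positions are reserved for use in Step 5.

Player 1 goes through phases $l=1,\dots,\ell$. In phase $l$ he keeps a *sample* $\omega$, a word over $I\times J$ that is initially empty. At every free stage he plays $\sigma^0(\omega)$, with fresh randomization. At the end of each round he selects one of its free stages uniformly. Independently, with probability $1/T_l$, he appends the action pair of that stage to $\omega$. The phase ends when the sample has length $k_1$. After the last phase he plays a fixed action at all free stages.

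His state at the start of a round is a pair $(l,\omega)$ or a terminal state, so there are $\ell m_0+1$ states. In Steps 2 and 3 we fix $\tau$ and a phase $l$, and write $T=T_l$.

*Step 2. The sample is a play of $\sigma^0$.* Condition on the past at the start of a round in which the sample is $\omega$. The probability that $(i,j)$ is appended in this round is $T^{-1}\sigma^0(\omega)(i)\,q(j)$, where $q$ is the expected empirical distribution of Player 2's actions at the free stages. Summing over rounds and histories gives
$$\mathbf P\big(\text{the final sample begins with }\omega,(i,j)\big)=\sigma^0(\omega)(i)\,\phi(\omega,j),$$
for numbers $\phi(\omega,j)\ge0$ that do not depend on $i$. Their sum over $j$ is the probability that the final sample begins with $\omega$. Normalizing $\phi(\omega,\cdot)$ defines a behavior strategy $\tau^0$, and the sample has the law of the first $k_1$ stages under $(\sigma^0,\tau^0)$.

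Let $\hat x_k$ be the average payoff of the first $k$ sampled pairs. With probability at least $1-\eta'$,
$$d(\hat x_k,F)<r_2\qquad\text{for some }k\in[k_0,k_1].\tag{14}$$

*Step 3. The sample tracks the true average.* Number the rounds of the phase $b=1,2,\dots$. Let $f_b$ be the average payoff at the free stages of round $b$. Let $\tilde u_b$ be the payoff at the selected stage, and let $\chi_b$ indicate that its pair is appended. The vectors
$$(\chi_b\tilde u_b-f_b/T,\ \chi_b-1/T)\in\mathbb R^{d+1}$$
are martingale differences with conditional second moment at most $2/T$.

The round $N_k$ in which the $k$th pair is appended is a stopping time of mean $kT$. By optional stopping,
$$M_k=\Big(k\hat x_k-\frac1T\sum_{b\le N_k}f_b,\ \ k-\frac{N_k}T\Big),\qquad k\le k_1,$$
is a martingale with $\mathbf E\|M_k\|^2\le2k$. By (3), with probability at least $1-\eta'$,
$$\|M_k\|\le\alpha k\qquad\text{for all }k\in[k_0,k_1].\tag{15}$$
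The number $N'$ of rounds that precede the phase has mean at most $k_1T/(\Gamma-1)$. So, with probability at least $1-\eta'$,
$$N'\le\alpha T/2.\tag{16}$$

Suppose that (14)–(16) hold, and take $k$ as in (14). By (15), $kT/2\le N_k\le3kT/2$ and
$$\Big\|\sum_{b\le N_k}(f_b-\hat x_k)\Big\|\le2\alpha kT\le4\alpha N_k.$$
The average payoff of the whole round $b$ is within $2\alpha$ of $f_b$, and $N'\le\alpha N_k$. At stage $n=D(N'+N_k)$ we therefore have $\|\bar x_n-\hat x_k\|\le8\alpha$. Thus, with probability at least $1-3\eta'$, there is an $r$-close stage in the interval $[DT_l/2,\ 2Dk_1T_l]$.

All these intervals lie in $[N,\infty)$. Since $\Gamma\ge8k_1$, no period meets two of them. Markov's inequality, applied to the number of intervals without an $r$-close stage, gives
$$\mathbf P(Z_r^N\ge\ell/2)\ge1-6\eta'=1-\eta.\tag{17}$$

*Step 4. Automata.* Take $D=1$, with every stage free, and $\ell=\lfloor(m-1)/m_0\rfloor$. The strategy belongs to $\mathcal S_A(m)$, and (17) proves the first assertion.

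*Step 5. Bounded recall.* If $|I|=1$, Player 1 has only one strategy, and the second assertion follows from the first by taking $m$ large. Otherwise, name two of his actions $0$ and $1$. Put
$$g=\lceil3/\alpha\rceil,\qquad\lambda=\lfloor t/(2g^2)\rfloor-1,\qquad D=g^2(\lambda+1),\qquad\ell=\lfloor(2^\lambda-2)/m_0\rfloor.$$
Assign distinct $\lambda$-bit codes to the $\ell m_0+1$ states and to an extra start state, which always leads to the initial state.

A round consists of $g(\lambda+1)$ cells of $g$ stages each. In the first cell Player 1 plays $0$ throughout. In every other cell he plays $1$ at the first and last stages. The interiors of cells $2,\dots,\lambda+1$ display the code of the current state, each cell repeating one bit. The interiors of the remaining cells are free. The reserved proportion is at most $3/g\le\alpha$.

We check that recall $2D\le t$ suffices. A string of $g$ consecutive zeros among his actions is necessarily the first cell of a round, so the last $2D$ stages reveal his position in the round. These stages also contain the whole preceding round. They therefore reveal the preceding state and action pairs, which determine the law of the current state.

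He draws the code of the current state one bit at a time, when that bit is first needed, from its conditional law given the bits already displayed. Earlier actions in the round do not depend on the undisplayed bits, so this procedure leaves the law of the play unchanged. At the free stages the whole code is in his memory. For the initial memory, take two fictitious rounds that display the start code. On memories that cannot arise he plays arbitrarily.

The strategy thus belongs to $\mathcal S_{BR}(t)$. Since $g$ and $m_0$ do not depend on $t$ or $N$, there is $c>0$ such that $\ell/2\ge2^{ct}$ for all large $t$. Now (17) proves the second assertion. $\square$

PROOF OF THEOREM 2.3. For (a), apply Lemma 3.3 with $r_1=r<r_2<\rho_0(F)$. Alternative (i) is impossible. Alternative (ii) gives a strategy under which $\mathbf E[Z_r]\le\sum_nC\exp(-cn)<\infty$, uniformly over all strategies of Player 1. Part (b) follows from Theorems 2.1 and 2.2 and the inclusion $\mathcal S_{BR}(t)\subseteq\mathcal S_A(|I\times J|^t)$. Part (c) follows from (2). $\square$

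## References

[1] Athreya, K. B., P. Ney. 1978. A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* **245** 493–501.

[2] Avena, L., A. Gaudillière. 2018. Two applications of random spanning forests. *J. Theoret. Probab.* **31** 1975–2004.

[3] Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

[4] Even-Dar, E., S. M. Kakade, Y. Mansour. 2005. Reinforcement learning in POMDPs without resets. *Proc. 19th Internat. Joint Conf. Artificial Intelligence.*

[5] Hellman, M. E., T. M. Cover. 1970. Learning with finite memory. *Ann. Math. Statist.* **41** 765–782.

[6] Hou, T. F. 1971. Approachability in a two-person game. *Ann. Math. Statist.* **42** 735–744.

[7] Lehrer, E. 1988. Repeated games with stationary bounded recall strategies. *J. Econom. Theory* **46** 130–144.

[8] Lehrer, E., E. Solan. 2006. Excludability and bounded computational capacity. *Math. Oper. Res.* **31** 637–648.

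[9] Lehrer, E., E. Solan. 2009. Approachability with bounded memory. *Games Econom. Behavior* **66** 995–1004.

[10] Nummelin, E. 1978. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** 309–318.

[11] Rivest, R. L., R. E. Schapire. 1989. Inference of finite automata using homing sequences. *Proc. 21st ACM Sympos. Theory of Computing* 411–420.

[12] Spinat, X. 2002. A necessary and sufficient condition for approachability. *Math. Oper. Res.* **27** 31–44.

[13] Telgarsky, M. 2011. Blackwell approachability and minimax theory. arXiv:1110.1514.
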